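# Symmetry of Information: How Simple Must the Complexity Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimand showed that symmetry of information becomes more precise when the complexities of the two strings are simple numbers, and he derived van Lambalgen theorems for finite strings. We determine how far these results can be improved for strings of equal length $n$. Let $h$ be the length of a shortest program that, given $n$, approximates $k\le n$ from below. We show that the maximum of $C(k\mid x)$ over the $n$-bit strings of complexity $k+O(1)$ lies between $h-\log h-O(1)$ and $h+O(1)$, and that both ends occur. From this we obtain, up to $O(\log\log n)$, the optimal error in symmetry of information for nearly independent strings with prescribed complexities above a logarithmic threshold. With the same precision we obtain the optimal loss in the finite van Lambalgen theorems for prescribed deficiencies up to $n/2$. Finally, we answer Zimand's question on strong $K$-randomness (in its standard definition) negatively, and we compute the size of the failure at every length up to $O(\log^* n)$.

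## 1 Introduction

For $n$-bit strings $x$ and $y$, let $I(x:y)=C(y\mid n)-C(y\mid x,n)$, where $C$ is plain Kolmogorov complexity. By the Kolmogorov–Levin theorem [ZL70], $I(x:y)$ and $I(y:x)$ differ by $O(\log n)$. Zimand [Zim11, Zim12] gave a finer bound. If $k=C(x\mid n)$ and $\ell=C(y\mid n)$, then

$$I(y:x)\le I(x:y)+O(\log I(x:y))+O\big(C(k\mid n)+C(\ell\mid n)\big).\tag{1}$$

He also proved a finite van Lambalgen theorem: if $C(x\mid n)\ge n-c$ and $C(y\mid x)\ge n-c$, then $C(xy\mid 2n)\ge 2n-O(c)$. He proved the same for prefix-free complexity $K$, and asked whether it holds for strong $K$-randomness.

In these results the error is controlled by the *values* of the complexities. We ask what the optimal error is for each choice of values.

A known source of error is that a string may fail to determine its own complexity. Gács [Gác74] found $n$-bit strings for which this takes $\log n-\log\log n-O(1)$ extra bits, and Bauwens and Shen [BS14] improved the bound to $\log n-O(1)$. These constructions do not let one prescribe the complexity of the string, and some values are in fact unavailable.

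For example, let $k$ be the least number with $C(k\mid n)\ge\lfloor\log n\rfloor$. This value is as far from simple as possible. Yet every $n$-bit string with $C(x\mid n)=k$ determines $k$: we approximate $k$ from below and $C(x\mid n)$ from above until the approximations meet.

Our main result says that this is essentially the only obstruction. Let $C^\uparrow(k\mid w)$ be the length of a shortest program that, given $w$, enumerates a set of integers with maximum $k$. Define $C^\downarrow$ in the same way with the minimum. These are conditional forms of the complexities $K_{\max}$ and $K_{\min}$ of Ferbus-Zanda and Grigorieff [FG08].

**Theorem 1 (Main Theorem).** *Let $0\le k\le n$ and $h=C^\uparrow(k\mid n)$.*

*(a) Every $n$-bit $x$ with $|C(x\mid n)-k|\le c$ satisfies $C(k\mid x)\le h+O(\log c)$.*

*(b) Some $n$-bit $x$ satisfies $C(x\mid n)=k+O(1)$ and $C(k\mid x)\ge h-\log(h+1)-O(1)$.*

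*(c) For every $c$ there are pairs $(n,k)$, with $h$ arbitrarily large, such that every $n$-bit $x$ with $|C(x\mid n)-k|\le c$ satisfies $C(k\mid x)\le h-\log h+O_c(1)$.*

Part (c) shows that (b) is tight. The strings of [BS14, §1.3] show that (a) is tight for fixed $c$, since $h\le\log n+O(1)$.

The Main Theorem identifies the quantity that should replace the last term of (1).

**Theorem 2.** *Let $\Gamma=K(\ell\mid k,n)+C^\uparrow(k\mid \ell,n)$ and $m=K(k,\ell\mid n)+2$.*

*(a) If $x,y$ are $n$-bit strings with $C(x\mid n)=k$ and $C(y\mid n)=\ell$, then*
$$I(y:x)\le I(x:y)+\Gamma+O\big(\log(|I(x:y)|+\Gamma)\big).$$

*(b) Whenever $2m\le k,\ell\le n$, there are $n$-bit $x,y$ such that, up to $O(\log m)$,*
$$C(x\mid n)=k,\qquad C(y\mid n)=\ell,\qquad I(x:y)=0,\qquad I(y:x)=\Gamma .$$

Here $\log m=O(\log\log n)$, while $\Gamma$ is about $2\log n$ for most pairs $(k,\ell)$. At the other extreme, $\Gamma=O(1)$ whenever $k=\ell$, however complex this number is.

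The two van Lambalgen theorems have different optimal forms.

**Theorem 3.** *Let $0\le a,b\le n/2$ and $m=K(a,b\mid n)+2$, and put*
$$\Lambda_K=C^\downarrow(a\mid n),\qquad \Lambda_C=C^\downarrow(a\mid b,n)+K(a+b\mid n)-K(a\mid n).$$
*Let $X$ be either $C$ or $K$. If $n$-bit strings satisfy $X(x\mid n)\ge n-a$ and $X(y\mid x)\ge n-b$, then*
$$X(xy\mid 2n)\ge 2n-a-b-\Lambda_X-O(\log m).$$
*For some $x,y$, all three inequalities are equalities up to $O(\log m)$.*

**Corollary 4.** *Let $4\le c\le n/2$. The optimal value of the term $O(c)$ in Zimand's van Lambalgen theorems is $2c+O(1)$ for $C$, and $2c+C^\downarrow(c\mid n)+O(\log\log c)$ for $K$.*

We turn to the open question. An $n$-bit string $x$ is *strongly $c$-random* if $K(x)\ge n+K(n)-c$. It is so *relative to $w$* if $K(x\mid w)\ge n+K(n\mid w)-c$. This is the standard notion [DH10]. (The definition printed in [Zim12] has $K(x\mid n)$ in place of $K(x)$. Read literally, it can be met at only finitely many lengths for each $c$.)

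Put $\sigma(u)=|u|+K(|u|)-K(u)$. Let $S_c(n)$ be the maximum of $\sigma(xy)$ over $n$-bit strings such that $x$ is strongly $c$-random and $y$ is strongly $c$-random relative to $x$. The question is whether $S_c(n)=O(c)$. Define
$$z_0=n,\qquad z_1=K(n),\qquad z_{i+1}=K(z_i\mid z_0,\dots,z_{i-1}).$$

**Theorem 5.** *There is a constant $c_0\ge1$ such that, for all $c\ge c_0$ and $2\le r\le\log n$,*
$$S_c(n)=z_2-z_3+\dots+(-1)^r z_r+O(z_{r+1}+r+c).$$
*Moreover, $S_c(n)\le\log\log n+O(c)$, and $S_c(n)\ge\log\log n-O(1)$ for infinitely many $n$. The lower bounds hold even if both strings must be strongly $c_0$-random, unconditionally and relative to each other.*

For a suitable $r=O(\log^* n)$ we have $z_{r+1}=O(1)$. So for fixed $c$ the theorem gives $S_c(n)$ up to $O(\log^* n)$.

The closest earlier result is due to Bauwens and Shen [BS14], who refined an example of Solovay. They placed the largest $\sigma(x)$ of a $C$-random $n$-bit string between $z_2-3K(z_2\mid n)-O(1)$ and $z_2+O(1)$. The negative answer by itself is a short step from their construction. The new part of Theorem 5 is the value at each length.

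### 1.1 Proof techniques

The proof of Gács's theorem in [BS14], which follows Kalinina, offers one string at successively smaller complexities. A string determines only a few numbers cheaply, so one of the offers eventually succeeds.

To reach a prescribed $k$, we run this argument for all values at once, passing large sets of strings from higher values to lower ones. The values are sorted by the length of a descending chain of failures above them, as in patience sorting. If the construction fails at $k$, then $k$ is close to the largest member of its class. That largest member can be approximated from below.

Theorem 2(a) uses the table argument of [ZL70, Zim12]. The matching examples start from a string $x$ that hides its complexity, and put the missing information into $y$. The idea of planting such information in a random string comes from [BS14], and that of masking it by XOR from [Bau13].

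## 2 Preliminaries

### 2.1 Notation and background

Inside $O(\cdot)$, $\log t$ stands for $\log(|t|+2)$. Constants depend only on the universal machines, unless a subscript indicates otherwise. Changing an integer argument or condition by $e$ changes each of $C,K,C^\uparrow,C^\downarrow$ by $O(\log e)$. We also have $C^\uparrow\le C+O(1)$, $K\le C+O(\log C)$, and $C^\downarrow(a\mid n,w)=C^\uparrow(n-a\mid n,w)+O(1)$.

We use four known results, each relativized to a condition $w$. For the first three, see [Bau13, §§2–3].

**(F1) Chain rule.** $K(u,v\mid w)=K(u\mid w)+K(v\mid u,K(u\mid w),w)+O(1)$.

**(F2) Levin's formula.** $K(u\mid j,w)=C(u\mid w)+O(\log(j-C(u\mid w)))$ for every integer $j$. In particular, for $e\ge1$, the bound $K(u\mid j,w)\le j+e$ implies $C(u\mid w)\le j+O(e)$, and $K(u\mid j,w)\ge j-e$ implies $C(u\mid w)\ge j-O(e)$.

**(F3) Solovay's formula.** If $k=C(u\mid w)$, then $K(u\mid w)=k+K(k\mid w)+O(\log K(k\mid w))$.

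**(F4) Muchnik's theorem** ([Muc02]; see [MRS09, §1]). For all $u,v$ there is $p$ with $|p|\le C(u\mid v,w)$ such that $C(u\mid p,v,w)$ and $C(p\mid u,w)$ are $O(\log C(u\mid w))$.

### 2.2 Two lemmas

The first lemma is a standard observation (compare [FG08]).

**Lemma 6.** *Let $f$ be a fixed integer-valued upper semicomputable function. If $f(w)=k+e$, then $C(k\mid w)\le C^\uparrow(k\mid w)+O_f(\log e)$.*

*Proof.* Given $e$ in self-delimiting form, approximate $f(w)-e$ from above and $k$ from below until the two values agree. ∎

**Lemma 7.** *Suppose that $w$ includes $n$ and that $K(z\mid w)\le\ell\le n$. Then some $n$-bit $y$ satisfies $K(y\mid w)=\ell+O(1)$ and $K(z\mid y,w)=O(1)$.*

*Proof.* Let $q$ be a shortest prefix-free program for $z$ given $w$, so that $K(q\mid w)=|q|+O(1)$. Put $N=n-|q|$, and choose $u$ of length $N$ with $K(u\mid q,w)\ge N$.

Consider the strings $0^{N-i}u_1\dots u_i$ for $i=0,\dots,N$. Their complexities given $(q,w)$ go from $O(1)$ to at least $N$ in steps of $O(1)$. So one of them, $y'$, has $K(y'\mid q,w)=\ell-|q|+O(1)$.

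Take $y=qy'$. From $y$ and $w$ we recover $q$, $y'$ and $z$. By (F1), $K(y\mid w)=\ell+O(1)$. ∎

## 3 Proof of the Main Theorem

Part (a) follows from Lemma 6. The proofs of (a) and (b) are unchanged when an arbitrary string $w$ is added to all conditions, and we will use them in that form.

### 3.1 A string that hides a prescribed complexity

The lexicographically first $n$-bit string with $C(x\mid n)\ge k$ is among the first $2^k$ strings, so its complexity is $k+O(1)$. This settles (b) when $h$ is bounded, and in particular when $k=n$. Assume $k<n$.

For $g\ge1$, let $L_g(x)=\{i: C(i\mid x)<g\}$. This set is enumerable from $x$ and $g$, and has fewer than $2^g$ elements. For $2g\le i<n$ and $j\ge0$, we define finite sets by the following computations, which need not terminate.

- $U_g(0,i)=\{0,1\}^n$.
- $T_g(j,i)$ consists of the first $2^{i-2g}$ elements $x$ of $U_g(j,i)$ for which $i\in L_g(x)$ is discovered. It is undefined if $U_g(j,i)$ is undefined or has too few such elements.
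- $U_g(j+1,i)$ is the first set to become defined when the sets $T_g(j,i')$ with $i+2g<i'<n$ are computed in parallel.

By induction on $j$, if $U_g(j,i)$ is defined, then it has at least $2^{i+1}$ elements, and for each of them $L_g(x)$ contains at least $j$ numbers greater than $i$. In particular, $j<2^g$.

For each defined set $U_g(j,i)$ we run a *scan*, which visits its elements in lexicographic order. At $x$, the scan waits until it discovers that $C(x\mid n)<i$ or that $i\in L_g(x)$, and then moves on. It is aborted once it has dismissed $2^{i-2g}$ strings for the second reason.

Let $V_i$ be the set of strings visited by the scans with this $i$, over all $g$ and $j$. Each scan visits at most $2^{i-2g}$ strings with $C(x\mid n)\ge i$. Hence
$$|V_i|\le 2^i+\sum_{g\ge1}2^g\,2^{i-2g}=2^{i+1}.$$
The set $V_i$ is enumerable from $n$ and $i$, and an index written on exactly $i+1$ bits also specifies $i$. Therefore
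$$x\in V_i\ \Longrightarrow\ C(x\mid n)\le i+O(1).\tag{2}$$

Now fix $g$ with $1\le g\le k/2$, and let $j$ be the largest number for which $U_g(j,k)$ is defined.

*Case 1: $T_g(j,k)$ is undefined.* Fewer than $2^{k-2g}$ elements of $U_g(j,k)$ have $k\in L_g(x)$, and fewer than $2^k$ have $C(x\mid n)<k$. So the scan of $U_g(j,k)$ is neither aborted nor completed, and it waits forever at some $x$. By (2), this string satisfies
$$k\le C(x\mid n)\le k+O(1),\qquad C(k\mid x)\ge g.$$

*Case 2: $T_g(j,k)$ is defined.* Since $U_g(j+1,k)$ is undefined, the largest $i$ for which $T_g(j,i)$ is defined equals $k+e$ with $0\le e\le 2g$. Thus $k$ is the maximum of the enumerable set
$$\{\,i-e: T_g(j,i)\text{ is defined}\,\}.$$
Write $j$ on $g$ bits and $e$ on $\lceil\log(2g+1)\rceil$ bits. The total length determines $g$. So, for an absolute constant $c_1\ge0$,
$$h\le g+\log g+c_1.\tag{3}$$

If $c_1$ is large enough, (3) also holds for all $g>k/2$, because $k$ can be written in binary.

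Take $g=\lfloor h-\log(h+1)-c_1\rfloor$. If $g<1$, then $h$ is bounded and we are done. Otherwise (3) fails, so $g\le k/2$ and Case 1 holds. This proves (b).

### 3.2 The term $\log h$ is necessary

Fix $c$ and put $d=2c+1$. Let $\alpha\ge d+1$ be an integer depending only on $c$, to be chosen later. For $t\ge2$, put
$$A=2^\alpha,\qquad R=2A^t,\qquad s=\alpha t+\lfloor\log t\rfloor .$$

The *levels* are the first $t2^R$ terms of the progression $\alpha t,\ \alpha t+d,\ \alpha t+2d,\dots$. Divide them into $2^R$ *blocks* of $t$ consecutive levels. In a block $k_1>\dots>k_t$, the level $k_i$ has *quota* $A^{i-t}2^{k_i}$.

Let $n=2^c3^\alpha5^t7^{M}$, where $M$ is the largest level. All the parameters are computable from $n$.

We describe a procedure, uniform in $n$, that attaches levels to $n$-bit strings as labels. In the background it runs all enumerating programs of length less than $s$ on input $n$. There are fewer than $2^s\le tR/2$ of them. The *current value* of a program is the largest integer it has printed so far, so it never decreases. The procedure has three nested parts.

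- An *attack* on level $k$ enumerates the strings with $C(x\mid n)\le k+c$. It gives label $k$ to each one that does not already have it and has received no label in the current round. The attack ends and *passes* as soon as some background program has current value $k$. It ends and *fails* if it first gives out its quota of labels.
- A *run* on a block attacks $k_1,\dots,k_t$ in this order. It stops and fails when an attack fails. It *succeeds* if all $t$ attacks pass.
- A *round* works with an interval of blocks, initially all of them. It runs the blocks in the upper half of the interval, in increasing order, until one succeeds. If one does, the next round uses the lower half. Otherwise it uses the upper half.

The procedure performs at most $R$ rounds.

Fewer than $2^{k_i+c+1}$ strings can ever receive label $k_i$. Hence, over the whole procedure,
$$\text{at most }2^{c+1}A^{t-i}\text{ attacks on }k_i\text{ fail.}\tag{4}$$
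So each block has at most $2^{c+2}A^{t-1}\le R/2$ failed runs.

**Claim 1.** *Some attack never ends.*

Otherwise all $R$ rounds are completed, and a single block remains. This block failed in every round without a success, so at least $R/2$ rounds had a success. The successful runs pass at least $tR/2$ levels, in strictly decreasing order of level. A background program can account for at most one of these passes, and there are too few programs. This proves the claim.

Let $k$ be the level of the endless attack. No background program has final value $k$, so $h=C^\uparrow(k\mid n)\ge s$.

**Claim 2.** *If $\alpha$ is large enough, every $x$ with $|C(x\mid n)-k|\le c$ receives label $k$.*

Suppose that $x$ does not. Then it received another label $k'$ earlier in the last round. If $k'<k$, then $C(x\mid n)\le k'+c<k-c$, which is impossible. So $k'$ is a higher level of the same block, and $k=k_{i+1}$ for some $1\le i<t$.

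Let $E$ be the set of strings labelled during the first $i$ attacks of those runs on this block that pass $k_i$. Then $x\in E$. Since $A\ge2^{d+1}$, each such run contributes at most
$$\sum_{i'\le i}A^{i'-t}\,2^{k_i+(i-i')d}\le 2A^{i-t}2^{k_i}$$
strings to $E$.

By (4), at most $2^{c+2}A^{t-i-1}$ of these runs fail at a later attack. At most one of them succeeds or never ends, because the block is not run again afterwards. Therefore
$$|E|\le 2^{c+3}A^{t-i-1}\cdot 2A^{i-t}2^{k_i}=2^{k_i+c+4-\alpha}.$$

The set $E$ is enumerable from $n$ and $k_i$, and an index of exactly $k_i+c+4-\alpha$ bits also specifies $k_i$. Hence
$$C(x\mid n)\le k+d+c+4-\alpha+O(1),$$
with an absolute constant. For large $\alpha$ this is less than $k-c$, a contradiction. This proves the claim.

A string receives at most $R$ labels, and they can be enumerated from the string. So every $x$ in Claim 2 satisfies
$$C(k\mid x)\le\alpha t+O(1)\le s-\log s+O_c(1)\le h-\log h+O_c(1).$$
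Letting $t$ grow proves (c). ∎

## 4 Symmetry of information for prescribed complexities

In this section and the next, $n$ is an implicit condition in every complexity.

### 4.1 The upper bound

Let $i=I(x:y)$ and $e=I(y:x)$. Since $i\ge-O(1)$, we may assume $e>0$.

Consider the table of pairs $(u,v)$ of $n$-bit strings with $C(v)\le\ell$ and $C(u\mid v)\le k-e$. It contains $(x,y)$ and has fewer than $2^{k+\ell-e+2}$ entries. Choose $t\ge0$ so that the number of entries in row $x$ lies in $[2^{\ell-t},2^{\ell-t+1})$. At most $2^{k-e+t+2}$ rows have $2^{\ell-t}$ or more entries. Enumerating these rows, and the entries of row $x$, gives
$$K(x\mid k,\ell,e,t)\le k-e+t+O(1),\qquad K(y\mid x,k,\ell,e,t)\le\ell-t+O(1).$$

By (F2), $K(x\mid k)=k+O(1)$ and $K(y\mid x,\ell-i)=\ell-i+O(1)$. With $\lambda=\log(e+t+|i|+\Gamma+2)$, we obtain
$$e\le t+K(\ell\mid k)+O(\lambda),\qquad t\le i+K(k\mid x,\ell)+O(\lambda).$$

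Lemma 6 gives $K(k\mid x,\ell)\le C^\uparrow(k\mid\ell)+O(\lambda)$. So both $e$ and $t$ are at most $i+\Gamma+O(\lambda)$. This forces $\lambda=O(\log(|i|+\Gamma))$, and Theorem 2(a) follows.

### 4.2 The matching example

Let $m=K(k,\ell)+2$. We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to $O(\log m)$. At this precision, integers of size $O(m)$ can be added to conditions or removed from them. Thus (F1) becomes
$$K(u,v\mid w)\approx K(u\mid w)+K(v\mid u,w),\tag{5}$$
provided that $K(u\mid w)$ is $O(m)$ or is within $O(m)$ of a number appearing in $w$. One of these conditions holds in each use below.

**Lemma 8.** *If $2m\le k\le n$, there is an $n$-bit $x$ such that*
$$C(x)\approx k,\qquad K(\ell\mid x,k)\approx0,\qquad K(k\mid x,\ell)\approx C^\uparrow(k\mid\ell),$$
*and whose $m$-bit prefix $r$ satisfies $K(r\mid k,\ell)\approx m$.*

*Proof.* By (F4), there is $p$ with $|p|\approx K(\ell\mid k)$ and $K(\ell\mid p,k)\approx K(p\mid\ell)\approx0$. After deleting $O(1)$ bits, we may assume $|p|\le m$. Put $j=m+|p|$.

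Apply Theorem 1(a,b) with length $n-j$, value $k-j$, and extra condition $(n,\ell)$. Using (F2), we get a string $x'$ of length $n-j$ with
$$K(x'\mid k,\ell)\approx k-j,\qquad K(k\mid x',\ell)\approx C^\uparrow(k\mid\ell).$$
Choose $r$ of length $m$ with $K(r\mid x',k,\ell)\ge m$, and let $x=rpx'$. The assertions about $K(\ell\mid x,k)$ and $K(r\mid k,\ell)$ are immediate.

Given $k$, the string $x$ and the triple $(\ell,x',r)$ determine each other with $O(\log m)$ bits. By (5),
$$K(x\mid k)\approx K(\ell\mid k)+(k-j)+m\approx k.$$
So $C(x)\approx k$ by (F2).

Finally, expanding $K(k,r\mid x',\ell)$ in both orders gives $K(k\mid r,x',\ell)\approx K(k\mid x',\ell)$. Since $K(p\mid\ell)\approx0$, the left side is $\approx K(k\mid x,\ell)$. ∎

To prove Theorem 2(b), take this $x$. By (F4), there is $q$ with $|q|\le m$ and
$$|q|\approx K(k\mid x,\ell)\approx C^\uparrow(k\mid\ell),\qquad K(q\mid k)\approx K(k\mid q,x,\ell)\approx0.$$
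It follows that $K(q\mid x,\ell)\approx|q|$.

Let $r_0$ be the prefix of $x$ of length $|q|$. It is a prefix of $r$, so $K(r_0\mid k,\ell)\approx|q|$. Choose $v$ of length $\ell-|q|-1$ with $K(v\mid q,x,\ell)\ge|v|$, and put
$$y=(q\oplus r_0)\,v\,1\,0^{n-\ell},$$
where $\oplus$ denotes bitwise XOR.

We have $K(y\mid x,\ell)\approx K(q,v\mid x,\ell)\approx\ell$, so $C(y\mid x)\approx\ell$. Also $C(y)\le\ell+O(1)$. Hence $C(y)\approx\ell$ and $I(x:y)\approx0$.

In the other direction, $y$ determines $\ell$. From $y$ and $k$ we obtain $q$, and then $r_0$, with $O(\log m)$ bits. Therefore
$$k\approx K(\ell,r_0,x\mid k)\approx K(\ell\mid k)+|q|+K(x\mid k,\ell,r_0)\gtrsim\Gamma+K(x\mid y,k).$$
Since $\Gamma=O(m)$, (F2) gives $C(x\mid y)\lesssim k-\Gamma$. Thus $I(y:x)\gtrsim\Gamma$, and part (a) supplies the reverse inequality. ∎

## 5 Van Lambalgen theorems for prescribed deficiencies

We prove Theorem 3. Put $k=n-a$, $\ell=n-b$ and $s=k+\ell$. The two definitions of $m$ agree up to $O(1)$. As $m=O(\log n)$, we may assume that $n$ is large enough for the size conditions in Lemmas 7 and 8.

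It suffices to prove the lower bound on $X(xy)$ when $X(x)=k$ and $X(y\mid x)=\ell$, and that proof will put no restriction on $k$ and $\ell$. Indeed, if the actual values exceed $k$ and $\ell$ by a total of $e$, then $s$ increases by $e$, while $\Lambda_X$ and $m$ change by only $O(\log e)$.

**Prefix-free complexity.** Here $\Lambda_K=C^\uparrow(k)+O(1)$. By (F1) and Lemma 6,
$$K(xy)=k+K(y\mid x,k)+O(1)\ge s-K(k\mid x)-O(1)\gtrsim s-\Lambda_K.$$

For the example, apply Theorem 1 to the value $k_0=k-K(k)$. We get $x$ with $C(x)\approx k_0$ and $K(k_0\mid x)\approx\Lambda_K$. By (F3), the number $k'=K(x)$ satisfies $k'\approx k_0+K(k_0)\approx k$.

Lemma 7, with $w=x$ and $z=k'$, gives $y$ such that
$$\ell\approx K(y\mid x)\approx K(k',y\mid x)\approx\Lambda_K+K(y\mid x,k').$$
By (F1), $K(xy)\approx s-\Lambda_K$.

**Plain complexity.** Here $\Lambda_C=C^\uparrow(k\mid\ell)+K(s)-K(k)+O(1)$. We use the following identity, a relative of the additivity theorem of [BS11]. If $C(x)\approx k$ and $C(y\mid x)\approx\ell$, then
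$$C(xy)\approx s+K(k)-K(s)-K(k\mid x,\ell)+K(\ell\mid x,k)+K(k\mid x,y,\ell).\tag{6}$$

To prove it, note that $K(x\mid k)\approx k$ and $K(y\mid x,\ell)\approx\ell$ by (F2). Then (5) gives
$$K(k,x,\ell,y)\approx K(k)+k+K(\ell\mid x,k)+K(y\mid x,k,\ell).$$
Expanding $K(k,y\mid x,\ell)$ in both orders gives
$$K(y\mid x,k,\ell)\approx\ell+K(k\mid x,y,\ell)-K(k\mid x,\ell).$$

Given $x$, $y$ and the sum $C(x)+C(y\mid x)$, we can compute both summands by approximating them from above until their sum is correct. Hence $K(k,\ell\mid x,y,s)\approx0$, and
$$K(k,x,\ell,y)\approx K(s)+K(xy\mid s).$$
These three relations show that $K(xy\mid s)$ equals the right side of (6) up to $O(\log m)$. That side is $s+O(m)$, so (F2) yields (6).

In (6), the last two terms are nonnegative, and $K(k\mid x,\ell)\lesssim C^\uparrow(k\mid\ell)$ by Lemma 6. Thus $C(xy)\gtrsim s-\Lambda_C$.

For the example, take $x$ from Lemma 8, and take $y$ from Lemma 7 with $w=(x,\ell)$ and $z=k$. Then $C(y\mid x)\approx\ell$ by (F2). The last two terms of (6) are $\approx0$, and $K(k\mid x,\ell)\approx C^\uparrow(k\mid\ell)$. So $C(xy)\approx s-\Lambda_C$. ∎

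*Proof of Corollary 4.* For $K$, we have $\log m=O(\log\log c)$ whenever $a,b\le c$. The upper bound is Theorem 3 with $a=b=c$. For the lower bound, use the example with $a=b=c-M\lceil\log\log c\rceil$. If the constant $M$ is large enough, this pair meets the hypotheses with parameter $c$. Bounded values of $c$ are absorbed by the error term.

For $C$, suppose that $k=C(x)$ and $\ell=C(y\mid x)$ are at least $n-c$, and put $e=k+\ell-2(n-c)$. Since $|k-\ell|\le e$, each of $k$, $\ell$, $k+\ell$ determines the others with $O(\log e)$ bits. By (F1) and (F2), $K(xy\mid k+\ell)=k+\ell+O(\log e)$. Hence
$$C(xy)=2n-2c+e+O(\log e).$$
This is always at least $2n-2c-O(1)$. Choosing $x$, and then $y$, to be the lexicographically first string meeting its hypothesis gives $e=O(1)$. ∎

## 6 Strong $K$-randomness

We prove Theorem 5. All conditions are explicit again, and we may assume that $n$ is large. Put $Z=(z_1,\dots,z_r)$ and $\Sigma=\sum_{i=2}^r(-1)^iz_i$. Since $z_{i+1}=O(\log z_i)$ and $r\le\log n$, we have $K(Z)=O(\log n)$. So Lemma 7 applies to $Z$ with $\ell=n$.

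If $|u|\in\{n,2n,3n\}$, then (F1) applied to the pair $(n,u)$ gives
$$\sigma(u)=|u|-K(u\mid z_0,z_1)+O(1).\tag{7}$$

**Lemma 9.** *If $|u|\in\{n,2n,3n\}$ and $K(Z\mid u,n)=O(1)$, then*
$$\sigma(u)=|u|-K(u\mid n)+\Sigma+O(z_{r+1}+r).$$

*Proof.* Put $k_i=K(u\mid z_0,\dots,z_i)$ and $e_i=k_{i-1}-k_i$, so that $e_i\ge-O(1)$. For $1\le i\le r$, the hypothesis and (F1) give
$$k_{i-1}=K(z_i,u\mid z_0,\dots,z_{i-1})+O(1)=z_{i+1}+k_{i+1}+O(1).$$
The constants are uniform, because the condition determines $i$.

Thus $e_i+e_{i+1}=z_{i+1}+O(1)$. It follows that $|e_r|\le z_{r+1}+O(1)$ and $e_1=\Sigma+(-1)^{r+1}e_r+O(r)$. By (7), $\sigma(u)=|u|-k_0+e_1+O(1)$. ∎

**Upper bound.** Let $x,y$ be as in the definition of $S_c(n)$. Then $K(x\mid n)$ and $K(y\mid x)$ are $n+O(c)$. By (F1), $K(xy\mid n)=2n+O(c)$.

By (7), $\sigma(xy)\le z_2+O(c)$. Also $z_2\le\log\log n+O(1)$, since $K(n)=O(\log n)$ can be written on a number of bits determined by $n$. This proves $S_c(n)\le\log\log n+O(c)$.

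For the finer bound, use Lemma 7 with $w=(n,xy)$ to obtain an $n$-bit $v$ with $K(v\mid w)=n+O(1)$ and $K(Z\mid v,w)=O(1)$. Then $K(xyv\mid n)=3n+O(c)$. Since $K(xyv)\le K(xy)+n+O(1)$, Lemma 9 gives
$$\sigma(xy)\le\sigma(xyv)+O(1)\le\Sigma+O(z_{r+1}+r+c).$$

**Lower bound.** Use Lemma 7 to obtain an $n$-bit $v$ with $K(v\mid n)=n+O(1)$ and $K(Z\mid v)=O(1)$. Choose an $n$-bit $x$ with $K(x\mid v)\ge n$, and put $y=x\oplus v$. Then $K(y\mid v)\ge n-O(1)$.

The string $v$ determines $z_0$ and $z_1$, so (7) shows that $\sigma(x)$ and $\sigma(y)$ are $O(1)$. By (F1),
$$K(xy\mid n)=K(v,x\mid n)+O(1)\ge2n-O(1).$$
So $K(y\mid x)$ and $K(x\mid y)$ are at least $n-O(1)$. Hence both strings are strongly $c_0$-random, unconditionally and relative to each other, for a constant $c_0$ independent of $n$ and $r$.

On the other hand, $K(xy)\le K(v)+n+O(1)$. By Lemma 9,
$$\sigma(xy)\ge\sigma(v)-O(1)\ge\Sigma-O(z_{r+1}+r).$$

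Finally, $z_2=\log\log n+O(1)$ for infinitely many $n$ [BS14, Theorem 2]. For these $n$ we have $z_3=O(1)$, and taking $r=2$ gives $S_c(n)\ge\log\log n-O(1)$. ∎

## 7 Final remarks

The proof in Section 6 also narrows the gap in [BS14]. For every sufficiently large constant $c$, the largest $\sigma(x)$ over $n$-bit strings with $C(x\mid n)\ge n-c$ is $\Sigma+O(z_{r+1}+r+c)$. For the upper bound, append $v$ to $x$ alone. For the lower bound, take $v$ itself. In both cases (F2) converts between $C$ and $K$.

Theorem 1(c) shows that the second-order term in the Main Theorem cannot be removed. We have not determined the exact second-order terms in Theorems 2 and 3, nor whether the error $O(\log^* n)$ obtained from Theorem 5 is necessary. We have also not treated strings of different lengths, which the main theorem of [Zim12] allows.

## References

[Bau13] B. Bauwens. Relating and contrasting plain and prefix Kolmogorov complexity. arXiv:1311.2092.

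[BS11] B. Bauwens and A. Shen. An additivity theorem for plain Kolmogorov complexity. arXiv:1111.4372.

[BS14] B. Bauwens and A. Shen. Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity. *J. Symbolic Logic* 79(2):620–632, 2014. arXiv:1202.6668.

[DH10] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[FG08] M. Ferbus-Zanda and S. Grigorieff. Kolmogorov complexities $K_{\max}$, $K_{\min}$ on computable partially ordered sets. arXiv:0801.0351.

[Gác74] P. Gács. On the symmetry of algorithmic information. *Soviet Math. Dokl.* 15:1477–1480, 1974.

[MRS09] D. Musatov, A. Romashchenko and A. Shen. Variations on Muchnik's conditional complexity theorem. arXiv:0904.3116.

[Muc02] An. Muchnik. Conditional complexity and codes. *Theoret. Comput. Sci.* 271:97–109, 2002.

[Zim11] M. Zimand. Symmetry of information and bounds on nonuniform randomness extraction via Kolmogorov extractors. *IEEE Conference on Computational Complexity*, 2011.

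[Zim12] M. Zimand. Symmetry of information: a closer look. arXiv:1206.5184.

[ZL70] A. Zvonkin and L. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys* 25(6):83–124, 1970.
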